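# Compressive Classification of Many Gaussian Classes: How Far Pairwise Measurement Designs Can Be Shortened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reboredo, Renna, Calderbank and Rodrigues design a measurement kernel for $L$ Gaussian classes by stacking one $k$-row kernel per pair of classes, which takes up to $k\binom L2$ measurements. This paper studies how far that count can be reduced in the worst case over sources, with performance measured by the Bhattacharyya bound.

For zero-mean classes, the diversity-order $k/4$ guaranteed by stacking costs exactly $k(L-1)$ measurements. The main result is non-asymptotic. For zero-mean classes with arbitrary covariances, at any given noise level, $O(kL\log^5L)$ measurements give every pair an exponent at least as large as the best $k$ measurements designed for that pair alone, and $k(L-1)$ can be necessary. For arbitrary means, with the required exponents capped at $T\ge1$, the worst-case count is $L(k+\min\{L,T\})$ up to powers of $\log L$.

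Finally, suppose that each pair of zero-mean classes must be decided from only $k$ linear combinations of the measurements, and may lose a fixed factor $\gamma$ in its exponent. Up to a constant depending on $\gamma$, the count is then $k$ times the largest number of edges of an $L$-vertex graph with no cycle of length at most $\sqrt\gamma+1$. It is quadratic in $L$ for $\gamma<9$ and drops to order $kL^{3/2}$ at $\gamma=9$.

## I. Introduction

### A. The Multiple-Class Design Problem

A compressive classifier must name the class of a signal from a few noisy linear measurements. For Gaussian classes, Reboredo, Renna, Calderbank and Rodrigues [1] analyze this task through the Bhattacharyya bound and its low-noise slope, the diversity-order. They solve the design problem for two classes. For $L$ classes they give two algorithms, which they describe as possibly suboptimal [1, Tables I and II]. Both stack a two-class kernel for every pair.

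The cost of stacking grows with the number of pairs. When the classes share one covariance matrix this is avoidable, since $L-1$ linear features lose nothing [3]. When the covariances differ, the best directions for different pairs can all be linearly independent. We ask how many measurements are then needed to retain what stacking guarantees.

### B. Prior Work on Multiple-Class Design

The closest result is in the sequel [2] to [1]. For zero-mean classes on generic subspaces of equal dimension $r$, it shows that $\min\{L-1,r+1\}$ measurements remove the error floor. Its design takes vectors from the null space of each class, and we reuse that idea in Theorem 1. For coordinate subspaces, the bound $L-1$ is Bondy's theorem [4]. These arguments count ranks and do not control the exponents at a positive noise level.

At a positive noise level, the best features for two zero-mean classes are generalized eigenvectors [5]. Multiple-class methods such as [6], [7] optimize an aggregate of pairwise criteria. We know of no earlier subquadratic bound on the number of features that match all pairwise optima simultaneously. A result in a similar spirit is [8], which thins the pairwise Scheffé tests of $L$ arbitrary distributions to $O(L^{3/2}\sqrt{\log L})$ tests, at a constant-factor loss in total variation.

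Our proofs adapt several known ideas:

- the triangle inequality for the square root of the log-determinant divergence [9];
- greedy graph spanners [10] and the sampled hubs of Thorup and Zwick [11];
- maximum-volume selection [12];
- the lifting of a Gaussian to its second-moment matrix [13];
- graphs of large girth as obstructions to metric embedding [14].

### C. A Characterization of the Value of One More Measurement

A short kernel need not contain the best directions of a pair. It can compensate with many weaker directions that were included for other pairs.

Proposition 1 makes this precise. It constructs a kernel for which, for every pair, one more measurement is worth at most a $1/k$ fraction of what the pair already receives from directions *other than its $k$ strongest*. The weak directions therefore pay in full for any $k$ missing measurements. Our graph arguments lose logarithmic factors, but those factors enter only the number of rows, and the exponents suffer no loss.

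### D. Contributions of the Article

The table lists the worst-case number of measurements for each requirement. No bound depends on the signal dimension.

| Requirement for every pair | Classes | Measurements |
|---|---|---|
| Diversity-order $k/4$, when attainable | zero-mean | exactly $k(L-1)$ |
| Best $k$-row exponent | zero-mean | between $k(L-1)$ and $O(kL\log^5L)$ |
| Best $k$-row exponent | zero-mean, commuting covariances | between $k(L-1)$ and $k(2L-3)$ |
| Best $k$-row exponent, capped at $T\ge1$ | arbitrary | $L(k+\min\{L,T\})$, up to powers of $\log L$ |
| Fraction $1/\gamma$ of the best $k$-row exponent, from $k$ linear combinations | zero-mean | $\Theta_\gamma\big(k\,\mathrm{ex}(L,\lfloor\sqrt\gamma\rfloor+1)\big)$ |

### E. Structure of the Article

Section II gives the model. Section III treats the low-noise regime, and Section IV treats an arbitrary noise level. Section V restricts how each pair may use the measurements. Section VI concludes, and the proofs are in the Appendices.

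### F. Notation

Throughout, $L\ge2$ and $k\ge1$ are integers, $J=\lceil\log_2L\rceil$, and other logarithms are natural. The restriction of a quadratic form $C$ to a subspace $W$, written in an orthonormal basis, is $C|_W$. The span of $W$ and a vector $v$ is $W+v$. The largest number of edges of a simple $L$-vertex graph with no cycle of length at most $g$ is $\mathrm{ex}(L,g)$.

## II. The Compressive Classification Problem

We use the model of [1]:

$$y=\Phi x+z,\qquad z\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$, and $x\sim\mathcal N(\mu_i,\Sigma_i)$ with probability $P_i>0$ for $i=1,\dots,L$.

Kernels have orthonormal rows and are identified with their row spaces $W$. The output of any kernel of spectral norm at most one can be simulated from that of the orthonormal kernel with the same row space. Our lower bounds therefore cover those kernels too.

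Put $C_i=\Sigma_i+\sigma^2I$ and $\bar C_{ij}=(C_i+C_j)/2$. The error probability of the maximum a posteriori classifier is at most $\sum_i\sum_{j\ne i}P_i\exp(-K_{ij}(W))$. The *Bhattacharyya exponent* in this bound is $K_{ij}=A_{ij}+B_{ij}$, where

$$A_{ij}(W)=\frac18\max_{0\ne w\in W}\frac{(w^T(\mu_i-\mu_j))^2}{w^T\bar C_{ij}w},\qquad
B_{ij}(W)=\frac12\log\frac{\det\bar C_{ij}|_W}{\sqrt{\det C_i|_W\,\det C_j|_W}}.$$

For a pair $e=\{i,j\}$, choose a basis of $W$ that diagonalizes both $C_i$ and $C_j$. Order it by decreasing $|\log(w^TC_iw/w^TC_jw)|$, and denote these values by $\ell_1(e;W)\ge\ell_2(e;W)\ge\cdots$, padded with zeros. We omit $W$ when $W=\mathbb R^N$. In that case the first $n$ basis vectors (all of them if $n\ge N$) are the *$n$ leading directions* of $e$. We have

$$B_{ij}(W)=\sum_c\psi(\ell_c(e;W)),\qquad\psi(t)=\tfrac12\log\cosh(t/2).$$

On $[0,\infty)$, the function $\psi$ is increasing and convex, and $\psi(t)\le t/4$. Since $\psi'$ is concave and $\psi'(0)=0$, we have $\psi(at)\le a^2\psi(t)$ for $a\ge1$. In particular, $\sqrt\psi$ is subadditive.

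If $U$ has codimension at most $r$ in $W$, then

$$\ell_{c+2r}(e;W)\le\ell_c(e;U)\le\ell_c(e;W).\tag{2}$$

Indeed, for $t\ge0$ the number of $\ell_c$ exceeding $t$ is the total number of positive eigenvalues of the forms $C_i-\exp(t)C_j$ and $C_j-\exp(t)C_i$. Restriction to $U$ lowers the count for each form by between $0$ and $r$.

Our benchmark is

$$K^{(k)}_{ij}(W)=\max\{K_{ij}(U):U\subseteq W,\ \dim U\le k\},\qquad K^{(k)}_{ij}=K^{(k)}_{ij}(\mathbb R^N).$$

For zero-mean classes, (2) gives $K^{(k)}_{ij}(W)=\sum_{c\le k}\psi(\ell_c(e;W))$. Applied at a fixed noise level, the stacking principle of [1] uses at most $k\binom L2$ rows to guarantee

$$K_{ij}(W)\ge K^{(k)}_{ij}\quad\text{for all }i\ne j.\tag{3}$$

## III. Measurement Design in the Low-Noise Regime

For zero-mean classes and a fixed kernel, [1] shows that the error bound decays as $(\sigma^2)^d$, where

$$d=\min_{i\ne j}d(i,j),\qquad4d(i,j)=2r_{ij}-r_i-r_j.$$

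Here $r_i=\operatorname{rank}\Sigma_i|_W$ and $r_{ij}=\operatorname{rank}(\Sigma_i+\Sigma_j)|_W$. The largest attainable value of $4d(i,j)$, reached at $W=\mathbb R^N$, is denoted $NO_{Dim}(i,j)$.

Our first lower bounds use the *nested source*. It has $N=k(L-1)$ and zero means, and $\Sigma_i$ is the orthogonal projector onto the first $k(i-1)$ coordinates.

**Theorem 1.** *Let the classes in (1) have zero means, with $NO_{Dim}(i,j)\ge k$ for all $i\ne j$. Then some kernel with $M\le k(L-1)$ has $d\ge k/4$. The nested source satisfies the hypothesis, and on it every kernel has $d\le M/(4(L-1))$.*

*Proof:* See Appendix A.

Thus the $k\binom L2$ rows that Table I of [1] may use can always be replaced by $k(L-1)$, and no smaller number works for all sources. The subspaces need not be generic or of equal dimension.

## IV. Measurement Design at an Arbitrary Noise Level

From now on $\sigma^2>0$ is given, and the kernel may depend on it. The following statement underlies the general upper bounds.

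**Proposition 1.** *Let $C_1,\dots,C_L$ be positive definite and let $p\ge1$ be an integer. There is a subspace $W_0$ of dimension at most $864\,pLJ^5$ such that, for every pair $e=\{i,j\}$, every $W\supseteq W_0$ and every vector $v$,*

$$B_{ij}(W+v)-B_{ij}(W)\le\frac{R_e}p,\qquad\text{where }R_e=\sum_{c>p}\psi(\ell_c(e;W_0)).\tag{4}$$

*Proof:* See Appendix B.

### A. Zero-Mean Classes

**Theorem 2.** *Let the classes in (1) have zero means and arbitrary covariances, and let $\sigma^2>0$.*

*a) Some kernel with $M\le864\,kLJ^5$ satisfies (3).*

*b) If the covariances commute, some kernel with $M\le k(2L-3)$ satisfies (3).*

*c) On the nested source, every kernel has a pair with $K_{ij}(W)\le\frac M{k(L-1)}K^{(k)}_{ij}$.*

*Proof:* See Appendix C.

The theorem has three consequences.

- Each pair receives its own optimum, even when the optima differ by many orders of magnitude. No assumption is made on ranks or condition numbers.
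- Accepting a loss helps little. By part c), retaining any fixed fraction of the benchmark already takes $\Omega(kL)$ measurements.
- The guarantee concerns the Bhattacharyya bound, and it gives a weaker guarantee for exact errors. With equal priors, the exact two-class error lies between $\frac14\exp(-2K_{ij})$ and $\frac12\exp(-K_{ij})$ [15]. Under (3), it is therefore at most the square root of the least error attainable with $k$ rows.

### B. Nonzero-Mean Classes

With nonzero means, the count depends on how small an error is required. For $T\ge1$, consider the capped guarantee

$$K_{ij}(W)\ge\min\{T,K^{(k)}_{ij}\}\quad\text{for all }i\ne j.\tag{5}$$

Let $M^*(L,k,T)$ be the least number of rows that suffices for (5) for every $L$-class source and every noise level.

**Theorem 3.** *Let the classes in (1) have arbitrary means and covariances, and let $T\ge1$.*

*a) At every noise level, some kernel with $M\le864(k+\lceil6T\rceil)LJ^5$ satisfies (5), and some kernel with $M\le\binom L2+864\,kLJ^5$ satisfies (3).*

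*b) For each integer $2\le n\le L$ there is a source, independent of $T$, with the following property. At $\sigma^2=1/(2T)$ all pairs have $K^{(1)}_{ij}\ge T$, while every kernel with $M\le L(n-1)/8$ has*

$$\min_{i\ne j}K_{ij}(W)\le n\left(1+\tfrac12\log(1+2T)\right).$$

*For $n=L$, infinite diversity-order on this source requires exactly $\binom L2$ rows.*

*c) For absolute constants $c_1,c_2>0$,*

$$\frac{c_1}{\log L}\le\frac{M^*(L,k,T)}{L\,(k+\min\{L,T\})}\le c_2\log^5L.$$

*Proof:* See Appendix D.

The $\binom L2$ rows that Table II of [1] spends on exponential decay are therefore necessary in the worst case. For fixed $k$, however, a nearly quadratic count is needed only when the target exponent is nearly linear in $L$. A target that is polynomially small in $L$, meaning $T=O(\log L)$, costs $L$ times a power of $\log L$.

## V. Pairwise Read-Out and the High-Noise Regime

A stacked kernel has a second property: each pair can be decided from just $k$ linear combinations of the measurements. We now require this property, allowing a loss factor $\gamma\ge1$:

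$$K^{(k)}_{ij}(W)\ge K^{(k)}_{ij}/\gamma\quad\text{for all }i\ne j.\tag{6}$$

**Theorem 4.** *Let the classes in (1) have zero means. Let $\gamma\ge1$ and $D=\lfloor\sqrt\gamma\rfloor$.*

*a) For all covariances and every noise level, some kernel with $M\le k\,\mathrm{ex}(L,D+1)$ satisfies (6).*

*b) There is a source with diagonal covariances on which, for all sufficiently large $\sigma^2$, every kernel satisfying (6) has*

$$M\ge\left(\frac{D+1-\sqrt\gamma}{D\sqrt\gamma}\right)^2k\,\mathrm{ex}(L,D+1).$$

*Proof:* See Appendix E.

The known values of $\mathrm{ex}$ [16] give the following worst-case counts for fixed $\gamma$.

| Loss factor | Measurements |
|---|---|
| $\gamma=1$ | exactly $k\binom L2$ |
| $1<\gamma<9$ | $\Theta(kL^2)$ |
| $9\le\gamma<25$ | $\Theta(kL^{3/2})$ |
| $25\le\gamma<49$ | $\Theta(kL^{4/3})$ |
| $81\le\gamma<121$ | $\Theta(kL^{6/5})$ |

At $\gamma=(2t-1)^2$, the count is $\Theta(kL^{1+1/t})$ if and only if Erdős's girth conjecture $\mathrm{ex}(L,2t)=\Omega(L^{1+1/t})$ holds for that $t$.

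The source in part b) has commuting covariances. At $\gamma=1$ it needs $k\binom L2$ rows for (6), but at most $k(2L-3)$ rows for (3). Pooling weak directions is therefore essential to Theorem 2.

## VI. Concluding Remarks

In the worst case, stacking cannot be shortened if each pair must keep an optimal $k$-dimensional read-out, or if nonzero means are to yield exponential decay. If the aim is to keep the pairwise exponents of zero-mean classes, a nearly linear number of measurements suffices at every noise level.

One gap remains. For non-commuting covariances, the bounds in Theorem 2 differ by a factor of order $\log^5L$, and the unoptimized upper bound beats $k\binom L2$ only for very large $L$. We do not know whether $O(kL)$ rows always suffice for (3).

## Appendix A: Proof of Theorem 1

Let $Z_i=\operatorname{Null}(\Sigma_i)$ and $n_{ij}=\dim Z_i-\dim(Z_i\cap Z_j)$. Then

$$n_{ij}+n_{ji}=NO_{Dim}(i,j)\ge k,\qquad n_{ij}-n_{ji}=\dim Z_i-\dim Z_j.$$

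Also, $r_{ij}-r_i=\dim(W\cap Z_i)-\dim(W\cap Z_i\cap Z_j)$. So if $W$ is spanned by $k_i$ generic vectors from each $Z_i$, then

$$4d(i,j)\ge\min\{k_i,n_{ij}\}+\min\{k_j,n_{ji}\}.\tag{7}$$

Label the classes so that $Z_L$ has the least dimension and $n_{1L}=\min_{i<L}n_{iL}$. Put $a=\min\{k,n_{1L}\}$. Take $k_1=a$, $k_L=k-a$, and $k_i=k$ otherwise. These numbers sum to $k(L-1)$, and any two of them sum to at least $k$.

By (7), it remains to check that $k_i+n_{ji}\ge k$ whenever $j\ne i$. This is clear if $k_i=k$. For $i=L$ it follows from $n_{jL}\ge a$. In the remaining case, $i=1$ and $a=n_{1L}$, and

$$2n_{j1}\ge k+\dim Z_j-\dim Z_1\ge k+\dim Z_L-\dim Z_1=k+n_{L1}-a\ge2(k-a).$$

For the nested source, $NO_{Dim}(i,j)=k|i-j|$ and $4d(i,i+1)=r_{i+1}-r_i$. These $L-1$ differences sum to $M$, so one of them is at most $M/(L-1)$. ∎

## Appendix B: Proof of Proposition 1

For integers $r\ge0$ and $s\ge1$, define

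$$t_{r,s}(e;W)=\Big(\sum_{c=r+1}^{r+s}\psi(\ell_c(e;W))\Big)^{1/2}.$$

By (2), this is nondecreasing in $W$. It equals $t_{r,s}(e)$ once $W$ contains the $r+s$ leading directions of $e$. We regard pairs as edges of the complete graph on the classes.

### A. A Path Inequality

**Lemma 1.** *If $e_1,\dots,e_m$, with $m\le D$, form a walk between the ends of $e$, then*

$$t_{2Dr,s}(e;W)\le\sum_qt_{r,s}(e_q;W).$$

*Proof.* First let $r=0$. For $U,U'\subseteq W$, put $F(a)=\log\det C_a|_U-\log\det C_a|_{U'}$. For every $n$,

$$\sum_{c\le n}\ell_c(\{i,j\};W)=\max_{\dim U+\dim U'\le n}\big(F(i)-F(j)\big).$$

To see this, consider the logarithms of the generalized eigenvalues of $(C_i|_W,C_j|_W)$. By Cauchy interlacing, the contribution of $U$ is bounded by a sum of at most $\dim U$ positive ones. The contribution of $U'$ is bounded by the absolute sum of at most $\dim U'$ negative ones. Spans of eigenvectors give equality.

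Differences of $F$ telescope along the walk. Hence the sequence $\ell_c(e;W)$ is weakly majorized by the sequence $\sum_q\ell_c(e_q;W)$. Since $\psi$ is increasing and convex, and $\sqrt\psi$ is subadditive,

$$t_{0,s}(e;W)^2\le\sum_{c\le s}\psi\Big(\sum_q\ell_c(e_q;W)\Big)\le\sum_{c\le s}\Big(\sum_q\sqrt{\psi(\ell_c(e_q;W))}\Big)^2.$$

Minkowski's inequality completes the case $r=0$.

For general $r$, let $U_q$ be spanned by the ordered basis of $e_q$ on $W$ with its first $r$ vectors removed. The space $U=\bigcap_qU_q$ has codimension at most $Dr$ in $W$. By (2) and the case just proved,

$$t_{2Dr,s}(e;W)\le t_{0,s}(e;U)\le\sum_qt_{0,s}(e_q;U_q)=\sum_qt_{r,s}(e_q;W).\qquad∎$$

### B. Collecting Weak Directions

**Lemma 2.** *For integers $D,s\ge1$ and $r\ge0$, there is a subspace $W_1$ of dimension at most $(2Dr+s)\,\mathrm{ex}(L,D+1)$ such that $t_{r,s}(e;W_1)\ge t_{2Dr,s}(e)/D$ for every pair $e$.*

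*Proof.* Put $a_e=t_{2Dr,s}(e)$. Start from $W=\{0\}$ and visit the pairs in nonincreasing order of $a_e$. If $t_{r,s}(e;W)<a_e/D$, select $e$ and add its $2Dr+s$ leading directions to $W$. The final space satisfies all the required inequalities.

Suppose the selected pairs contain a cycle of length at most $D+1$. Let $e$ be its earliest pair, and let $W'$ be the space just after $e$ was selected. Every other pair $f$ of the cycle was selected later, so $t_{r,s}(f;W')<a_f/D\le a_e/D$. Lemma 1 now gives $a_e=t_{2Dr,s}(e;W')<a_e$, a contradiction. Hence at most $\mathrm{ex}(L,D+1)$ pairs are selected. ∎

### C. Common Hubs

The next lemma adapts [11] to weights that need not obey a triangle inequality.

**Lemma 3.** *For any weights $a_e\ge0$, there are sets of classes $H(1),\dots,H(L)$, of total size at most $2(J+1)L$, with the following property. For every pair $e=\{i,j\}$, some $h\in H(i)\cap H(j)$ is joined to each of $i$ and $j$ by a possibly empty walk of at most $J+1$ edges, all of weight at most $a_e$.*

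*Proof.* Let $b_q(i,h)$ be the least $u\ge0$ such that a walk of at most $q$ edges, all of weight at most $u$, joins $i$ to $h$. Put $b_q(i,S)=\min_{h\in S}b_q(i,h)$. An empty minimum is $\infty$.

Let $S_0$ contain all classes. For $q<J$, form $S_{q+1}$ by keeping each element of $S_q$ independently with probability $1/2$. Set $S_{J+1}=\emptyset$. For each $0\le q\le J$, put into $H(i)$:

1. one minimizer $h_q(i)$ of $b_q(i,\cdot)$ on $S_q$, if $S_q$ is nonempty;
2. every $h\in S_q$ with $b_{q+1}(i,h)<b_{q+1}(i,S_{q+1})$.

For $q<J$, order $S_q$ by $b_{q+1}(i,\cdot)$. Its $m$th element meets the second rule only if none of the first $m$ is kept, which has probability $2^{-m}$. For $q=J$, we have $\mathbb E|S_J|\le1$. Thus $\mathbb E|H(i)|\le2(J+1)$, and some outcome meets the size bound.

Given $e=\{i,j\}$, take the largest $q\le J$ with $\min\{b_q(i,S_q),b_q(j,S_q)\}\le a_e$. It exists because $q=0$ qualifies. Say $b_q(i,S_q)\le a_e$, and let $h=h_q(i)$. Then

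$$b_{q+1}(j,h)\le a_e<b_{q+1}(j,S_{q+1}),$$

so $h\in H(j)$ as well. ∎

### D. The Value of a Further Measurement

If $h=a$, we take all $\ell_c(\{a,h\})$ to be zero and require no leading directions.

**Lemma 4.** *Suppose that, for $a=i$ and $a=j$, the space $W$ contains the $n$ leading directions of $\{a,h\}$, and $\ell_{n+1}(\{a,h\})\le\tau$. Then $B_{ij}(W+v)-B_{ij}(W)\le8\psi(\tau)$ for every $v$.*

*Proof.* The statement is invariant under a change of basis, so let $C_h=I$. We may assume that $v$ is a unit vector orthogonal to $W$. For $a=i,j$, it is then a combination of eigenvectors of $C_a$ with eigenvalues in $[\exp(-\tau),\exp\tau]$. Hence $\alpha_a=v^TC_av$ and $\beta_a=v^TC_a^{-1}v$ satisfy $\alpha_a+\beta_a\le2\cosh\tau$.

For positive definite $C$, the Schur complement formula gives

$$S(C):=\frac{\det C|_{W+v}}{\det C|_W}=\min_{w\in W}(v+w)^TC(v+w).$$

Taking $w=0$ shows that $S(C)\le v^TCv$. Applying Cauchy–Schwarz to $v^T(v+w)=1$ shows that $S(C)\ge1/(v^TC^{-1}v)$. Therefore

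$$\frac{S(\bar C_{ij})}{\sqrt{S(C_i)S(C_j)}}\le\frac{\alpha_i+\alpha_j}2\cdot\frac{\beta_i+\beta_j}2\le\cosh^2\tau.$$

The increment of $B_{ij}$ is half the logarithm of the left side. It is thus at most $\log\cosh\tau=2\psi(2\tau)\le8\psi(\tau)$. ∎

### E. The Construction

Set

$$D=2J,\qquad s=8D^4p,\qquad n=4D^2p+s\le9D^4p,\qquad a_e=t_{2Dp,s}(e).$$

Take $W_1$ from Lemma 2 with $r=p$, and take hubs from Lemma 3 for the weights $a_e$. Form $W_0$ by adding to $W_1$ the $n$ leading directions of $\{i,h\}$ for every $i$ and every $h\in H(i)$.

We have $\mathrm{ex}(L,D+1)\le2L$. Indeed, a graph with more than $2L$ edges has a subgraph of minimum degree at least three. If that subgraph had no cycle of length at most $2J$, a ball of radius $J$ in it would contain at least $1+3(2^J-1)>L$ vertices. Consequently,

$$\dim W_0\le2Ln+2(J+1)Ln\le3DLn\le27D^5pL=864\,pLJ^5.$$

Fix $e=\{i,j\}$ with common hub $h$, and let $\tau=\max_{a\in e}\ell_{n+1}(\{a,h\})$. Since $J+1\le D$, Lemma 1 with $r=2Dp$ gives $t_{4D^2p,s}(\{a,h\})\le Da_e$ for $a\in e$. Each of the $s$ terms under that square root is at least $\psi(\ell_{n+1}(\{a,h\}))$. Together with Lemma 2, this gives

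$$s\,\psi(\tau)\le D^2a_e^2\le D^4\,t_{p,s}(e;W_1)^2\le D^4R_e.$$

Thus $8\psi(\tau)\le R_e/p$, and Lemma 4 yields (4). ∎

## Appendix C: Proof of Theorem 2

### A. Arbitrary Covariances

Take $W_0$ from Proposition 1 and let $W\supseteq W_0$. Suppose that $\dim U\le p$ and $\dim(W+U)\le\dim W+k$.

By (2), the first $p$ terms of $B_{ij}(W+U)$ sum to at least $B_{ij}(U)$, and the remaining terms sum to at least $R_e$. On the other hand, $k$ applications of (4) give $B_{ij}(W+U)\le B_{ij}(W)+kR_e/p$. Hence

$$B_{ij}(W)\ge B_{ij}(U)+(1-k/p)R_e.\tag{8}$$

Taking $p=k$ and $W=W_0$ proves part a).

### B. Commuting Covariances

Choose an orthonormal basis in which $C_a=\operatorname{diag}(\lambda_{a1},\dots,\lambda_{aN})$ for all $a$. On the space $\{\xi\in\mathbb R^L:\sum_a\xi_a=0\}$, of dimension $m=L-1$, define the positive semidefinite forms

$$G_c(\xi)=\frac14\int_0^\infty\Big(\sum_a\xi_a\exp(-u\lambda_{ac})\Big)^2\frac{du}u.$$

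Let $\xi$ be the difference of the $i$th and $j$th unit vectors. Frullani's integral gives $G_c(\xi)=\frac14\log\frac{(\lambda_{ic}+\lambda_{jc})^2}{4\lambda_{ic}\lambda_{jc}}$, which is the contribution of coordinate $c$ to $B_{ij}$.

We claim that any finite family of such forms has a subfamily $S$, of size at most $2m-1$, whose sum $G_S$ dominates each remaining form. We may assume that the family has at least $2m$ members, and we factor out their common null space. Choose $S$ of size $2m-1$ to maximize $\det G_S$. The maximum is positive, because at most $m$ members suffice to make the sum definite.

For $c\notin S$, put $G=G_S+G_c$. The $2m$ numbers $\operatorname{tr}(G^{-1}G_b)$, for $b\in S\cup\{c\}$, sum to at most $m$. One of them is therefore at most $1/2$, and for that $b$,

$$\det G_S\ge\det(G-G_b)\ge\tfrac12\det G.$$

Thus $\det(I+G_S^{-1}G_c)\le2$, which implies $G_c\preceq G_S$ and proves the claim.

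Apply the claim $k$ times, each time to the coordinates not yet chosen. This gives disjoint sets $S_1,\dots,S_k$. Measure their union, which has at most $k(2L-3)$ coordinates.

The benchmark of a pair is attained on a set $V$ of at most $k$ coordinates. If $u$ of these are unmeasured, then at least $u$ of the sets $S_t$ are disjoint from $V$. Each such set contributes at least as much as any one unmeasured coordinate. This proves (3).

### C. The Nested Source

Put $\ell^*=\log(1+\sigma^{-2})$, so that $K^{(k)}_{i,i+1}=k\psi(\ell^*)$. We have $C_i\preceq C_{i+1}\preceq\exp(\ell^*)C_i$, and convexity gives $\psi(t)\le t\psi(\ell^*)/\ell^*$ on $[0,\ell^*]$. Hence

$$\sum_{i<L}K_{i,i+1}(W)\le\frac{\psi(\ell^*)}{\ell^*}\sum_{i<L}\log\frac{\det C_{i+1}|_W}{\det C_i|_W}=M\psi(\ell^*).$$

The last step uses $C_1=\sigma^2I$ and $C_L=(1+\sigma^2)I$. The smallest term on the left proves part c). ∎

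## Appendix D: Proof of Theorem 3

### A. Upper Bounds

To obtain (3), apply Theorem 2a) to the covariances and add the $\binom L2$ vectors $\bar C_{ij}^{-1}(\mu_i-\mu_j)$. Each $A_{ij}$ then takes its maximum value.

To obtain (5), define the positive definite matrices

$$\hat C_a=\begin{pmatrix}C_a+\mu_a\mu_a^T&\mu_a\\\mu_a^T&1\end{pmatrix},$$

and write $\hat V=V\oplus\mathbb R$ for $V\subseteq\mathbb R^N$. Apply Proposition 1 to these matrices with $p=k+\lceil6T\rceil$. Let $W$ be the projection of the resulting space onto $\mathbb R^N$, so that $\hat W$ contains that space.

Fix a pair and drop its indices. Let $\hat B$ and $\hat R$ denote the quantities in Proposition 1 for the lifted matrices. The Schur complement of the last entry of $\hat C_a$ is $C_a$. For $(\hat C_i+\hat C_j)/2$ it is $\bar C+\frac14(\mu_i-\mu_j)(\mu_i-\mu_j)^T$. Hence

$$\hat B(\hat V)=B(V)+\tfrac12\log(1+2A(V)),\qquad K(V)=\hat B(\hat V)+g(A(V)),$$

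where $g(t)=t-\frac12\log(1+2t)$ satisfies $g\ge0$ and $0\le g'\le1$.

Assume $K(W)<T$, since otherwise (5) holds for this pair. Let $\dim U\le k$. Then $\dim\hat U\le p$, and $\hat U$ adds at most $k$ dimensions to $\hat W$. By (8),

$$K(W)-K(U)\ge(1-k/p)\hat R-\max\{0,A(U)-A(W)\}.\tag{9}$$

Let $v\in U$ attain $A(U)$. Since $B$ is nondecreasing in the subspace, (4) gives

$$\frac12\log\frac{1+2A(U)}{1+2A(W)}\le\hat B(\hat W+v)-\hat B(\hat W)\le\frac{\hat R}p.$$

Both $A(W)$ and $\hat R$ are at most $K(W)<T$, so $2\hat R/p\le1$. Using $\exp(t)-1\le2t$ on $[0,1]$, we obtain

$$A(U)-A(W)\le2(1+2T)\hat R/p\le6T\hat R/p.$$

The right side of (9) is therefore nonnegative, which proves (5).

### B. The Source

Split the classes into $\lfloor L/n\rfloor$ groups of size $n$, and make each leftover class a group of its own. Use one coordinate for each pair within a group. The number of these *pair coordinates* is

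$$E=\lfloor L/n\rfloor\binom n2\ge\frac{L(n-1)}4.$$

For $i<j$, coordinate $\{i,j\}$ equals $1$ in class $i$ and $-1$ in class $j$. In every other class it is an independent standard Gaussian. One further coordinate equals twice the index of the group.

Every pair of classes has a coordinate that is deterministic in both and differs between them by at least $2$. Hence $K^{(1)}_{ij}\ge4/(8\sigma^2)=T$.

Let $W'$ be the projection of $W$ onto the pair coordinates. The last coordinate carries no information within a group, so $K_{ij}(W)\le K_{ij}(W')$ for pairs within a group. Let $\pi_e$ be the diagonal entries of the orthogonal projector onto $W'$. They sum to at most $M$.

For a pair $e=\{i,j\}$ within a group, $\|\mu_i-\mu_j\|^2=2n$. Every unit vector $w\in W'$ satisfies

$$w^T\bar C_{ij}w\ge\tfrac12(1-w_e^2)\ge\tfrac12(1-\pi_e).$$

The two covariances differ on $2(n-2)$ coordinates, each with variance ratio $1+2T$. Thus, whenever $\pi_e<1$,

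$$K_{ij}(W)\le\frac n{2(1-\pi_e)}+\frac n2\log(1+2T).\tag{10}$$

If $M\le L(n-1)/8\le E/2$, then some $\pi_e\le1/2$, and (10) gives the stated bound.

If $n=L$ and $M<\binom L2$, then some $\pi_e<1$. For a fixed kernel, (10) grows only logarithmically as $\sigma^2\to0$, so the diversity-order is finite. Measuring all $\binom L2$ pair coordinates gives exponential decay.

### C. The Worst-Case Count

The upper bound in part c) follows from part a).

For the lower bound, take the nested source with $\sigma^2$ so large that every $K^{(k)}_{ij}\le1$. Theorem 2c) gives $M^*\ge k(L-1)$.

Since $M^*$ is nondecreasing in $T$, it remains to show that $M^*=\Omega(LT/\log L)$ for $T\le L$. Put $\eta=1+\frac12\log(1+2T)=O(\log L)$. If $T<4\eta$, the bound $M^*\ge L-1$ suffices. Otherwise, part b) with $n=\lfloor T/(2\eta)\rfloor\ge2$ gives $M^*>L(n-1)/8\ge LT/(64\eta)$. ∎

## Appendix E: Proof of Theorem 4

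Part a) is Lemma 2 with $r=0$ and $s=k$, because $t_{0,k}(e;W)^2=K^{(k)}_{ij}(W)$ and $D^2\le\gamma$.

For part b), take a graph $G$ on the classes with $\mathrm{ex}(L,D+1)$ edges and no cycle of length at most $D+1$. For each edge $e=\{i,j\}$ with $i<j$, define

$$f_e(a)=\min\{D+1,\operatorname{dist}_{G-e}(i,a)\}.$$

Then $f_e(i)=0$ and $f_e(j)=D+1$, while $f_e$ changes by at most one across every other edge.

Give each edge its own block of $k$ coordinates, with orthogonal projector $Q_e$, and set $\Sigma_a=\sum_ef_e(a)Q_e$. For an edge $e=\{i,j\}$ with $i<j$,

$$\Sigma_j-\Sigma_i=DQ_e+F_e,$$

where $F_e$ is diagonal with entries in $[-1,1]$.

For $\lambda>0$ we have $\psi(\log\lambda)=\frac14\log\big(1+\frac{(\lambda-1)^2}{4\lambda}\big)\le\frac{(\lambda-1)^2}{16\lambda}$. Sum this over the generalized eigenvalues of $X=C_i|_U$ and $Y=C_j|_U$. Since both matrices dominate $\sigma^2I$,

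$$16K_{ij}(U)\le\|X^{-1/2}(Y-X)Y^{-1/2}\|_F^2\le\sigma^{-4}\|(\Sigma_j-\Sigma_i)|_U\|_F^2.$$

Put $m_e=\operatorname{tr}(Q_e|_W)$, so that $\sum_em_e=M$. If $U\subseteq W$ and $\dim U\le k$, then $\|Q_e|_U\|_F^2\le m_e$ and $\|F_e|_U\|_F^2\le k$. Hence

$$16\sigma^4K^{(k)}_{ij}(W)\le\big(D\sqrt{m_e}+\sqrt k\big)^2.$$

Measuring the block of $e$ shows that, as $\sigma^2\to\infty$,

$$16\sigma^4K^{(k)}_{ij}\ge16\sigma^4k\,\psi\Big(\log\Big(1+\frac{D+1}{\sigma^2}\Big)\Big)\longrightarrow k(D+1)^2.$$

Thus (6) forces, on every edge,

$$m_e\ge k\left(\frac{D+1-\sqrt\gamma}{D\sqrt\gamma}\right)^2-o(1),$$

where the error term does not depend on $W$. Sum over the edges. Because $M$ is an integer, the error term can be dropped once $\sigma^2$ is large enough. ∎
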